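# On the Number of Events Needed to Preserve the Optimal $\mathcal L_2$-Gain of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a zero-order hold must be updated to keep the $\mathcal L_2$-gain $\Gamma$ of a continuous-time design exactly, up to an additive bias $\eta$, for all disturbances of amplitude at most $Q$. We consider detectable linear plants that start at rest and whose performance output contains the control. The level $\Gamma$ is certified by a Riccati inequality and may be optimal. Either fast periodic sampling keeps the gain with zero bias, or the least worst-case number of updates on a long interval $[0,T)$ has exact order $T(Q^2T/\eta)^{1/\alpha}$ for a rational $\alpha\ge2$. In the second case no triggering rule with a positive minimum inter-event time keeps the gain. Every rational $\alpha\ge 2$ occurs. For $\alpha=2$ we find the leading constants of both event-triggered and time-triggered control. An integral test characterizes the sampling frequencies achievable on an infinite horizon. Finally, for input-to-state stable control-affine loops satisfying a Hamilton–Jacobi inequality, a rule based on the event counter keeps the gain with $O(T^{3/2}\ln^\beta T)$ events for any $\beta>1/2$. The value $\beta=1/2$ is impossible already for some linear plants.

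## 1 Introduction

An event-triggered controller holds its output until a condition on the measured signals calls for a new value. A common design method starts from a continuous-time feedback and chooses this condition so that a property of the original loop survives. Reference [3] does this for asymptotic stability. For input-output performance, reference [4] treats linear plants with disturbances bounded by a multiple of the state, and [5] shows that general disturbances can make the events accumulate. References [2], [6] give sufficient conditions for an $\mathcal L_p$ bound together with a minimum inter-event time.

Our starting point is the work of Ghodrat and Marquez [1]. They use a local $\mathcal L_2$-gain, in which disturbances have an amplitude bound $Q$ and the gain inequality may contain a bias $\eta$. They preserve the continuous-time level $\Gamma$, and then save events by adding to the threshold a term that decays with time or with the event counter. The added term changes the bias but not $\Gamma$. Their disturbances are bounded by a function of the state, so they cannot excite a loop that starts at rest.

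This suggests a quantitative question. *If the disturbance is restricted only in amplitude, how many events are needed to keep $\Gamma$ with a given bias?* When the continuous loop has gain strictly below $\Gamma$, periodic sampling suffices. The interesting case is the optimal level, where no margin is available to absorb the sampling error.

The closest results address different questions. Reference [7] studies when the best sampled-data performance converges to the continuous-time optimum. Reference [8] redesigns $H_\infty$ controllers for intermittent sampling using generalized holds. Reference [9] proves, in discrete time and under technical assumptions, that event triggering cannot improve both the gain and the rate of optimal periodic control. For disturbance-free optimal control, Bini and Buttazzo [10] identified the sampling density $|\dot u|^{2/3}$, and [11] proves its optimality, with the sharp excess cost, for bilinear systems. We borrow this density and the associated Hölder argument. In [10], [11] the control to be approximated is known in advance, whereas here it is selected by an unknown disturbance. To our knowledge, the number of events needed at the optimal gain has not been determined before.

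Our first three contributions concern linear plants at rest, with a zero-order hold and a level $\Gamma$ certified by a Riccati inequality. In contrast with [1], the control is part of the performance output.

First, we find the order of the least number of events whenever periodic sampling does not suffice. It is $T^{1+1/\alpha}$, and the possible exponents are exactly the rationals in $(1,3/2]$. The lower bound holds even for controllers that know the disturbance in advance.

Second, for the exponent $3/2$ we obtain exact asymptotics and a self-triggered rule that approaches them. With one input and one critical frequency, the best event-triggered controller uses $0.8517\ldots$ times as many updates as the best fixed schedule.

Third, we characterize by an integral test the average sampling frequencies that a single controller can guarantee for all times.

We also give a version of the counter-based condition of [1] for a class of nonlinear systems. The linear results show that its event count is optimal over that class on the scale $T^{3/2}\ln^\beta T$.

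Section 2 states the problem. Sections 3 and 4 treat finite and infinite horizons, and Section 5 gives examples. Short proofs follow their statements, and the others are in the Appendix.

## 2 Preliminaries and Problem Statement

### 2.1 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\mathrm j=\sqrt{-1}$ and $a_+=\max\{a,0\}$. The $\mathcal L_2$ norms on $[0,\infty)$, on $[0,t]$ and on an interval $J$ are $\|\cdot\|$, $\|\cdot\|_t$ and $\|\cdot\|_J$. The time mean of an almost periodic function is $\langle\cdot\rangle$. The plant is

$$\dot x=Ax+Bu+Dw,\qquad z=(Cx,u),\qquad x(0)=0, \tag{1}$$

and the disturbances belong to $\mathscr W_Q=\{w\in\mathcal L_2:\ \operatorname{ess\,sup}|w|\le Q\}$, where $Q>0$.

**Definition 2.1.** A *hold controller* assigns to each $w\in\mathscr W_Q$ instants $0=t_0<t_1<\cdots$ without a finite accumulation point, and a control $u$ that changes only at these instants. It is *causal* if the instants and the control up to time $t$ are determined by the state up to time $t$. It is *time-triggered* if the instants do not depend on $w$. The number of instants in $[0,T)$ is $N_w(T)$.

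**Definition 2.2.** A hold controller *keeps the gain $\Gamma$ with bias $\eta$* if

$$\|z\|_t^2\le\Gamma^2\|w\|_t^2+\eta\qquad\text{for all }t\ge0,\ w\in\mathscr W_Q. \tag{2}$$

This is the local gain inequality of [1] at zero initial state. The following assumption is in force for all statements about (1).

**Assumption 2.1.** The pair $(C,A)$ is detectable, $\Gamma>0$, and there are matrices $P=P^T\succeq0$ and $R$ such that

$$A^TP+PA+C^TC-PBB^TP+\Gamma^{-2}PDD^TP=-R^TR. \tag{3}$$

Condition (3) says that some continuous-time state feedback achieves the level $\Gamma$ with the storage function $V(x)=x^TPx$. Put

$$K=-B^TP,\quad L=\Gamma^{-2}D^TP,\quad A_K=A+BK,\quad A_c=A_K+DL,$$

and define the signals $e=u-Kx$ and $y=(\Gamma(w-Lx),Rx)$. The usual completion of squares gives

$$\dot V+|z|^2-\Gamma^2|w|^2=|e|^2-|y|^2. \tag{4}$$

The matrix $A_K$ is Hurwitz. Indeed, for $e=0$, $w=0$ and any initial state, (4) gives $z\in\mathcal L_2$, and detectability then gives $x\in\mathcal L_2$. In the continuous loop $u=Kx$, the transfer matrices from $w$ to $x$, $u$ and $y$ are

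$$X(s)=(sI-A_K)^{-1}D,\qquad U=KX,\qquad M=\begin{bmatrix}\Gamma(I-LX)\\ RX\end{bmatrix}. \tag{5}$$

### 2.2 Problem Setup

Fix $Q,\eta>0$. Let $N_{\rm ev}(T)$ be the minimum of $\sup_{w\in\mathscr W_Q}N_w(T)$ over all causal hold controllers satisfying (2). Let $N_{\rm tt}(T)$ be the minimum over those that are also time-triggered. The controller may depend on $T$, but (2) must hold for all times.

*Problem 1.* Determine $N_{\rm ev}(T)$ and $N_{\rm tt}(T)$ as $T\to\infty$.

*Problem 2.* Determine which bounds on $N_w(T)/T$ a single controller with finite bias can guarantee for all $T$.

Scaling all signals replaces $(Q,\eta)$ by $(1,\eta/Q^2)$, so the constructions and proofs for (1) may take $Q=1$.

## 3 Event Count of Gain-Preserving Controllers

The answer is governed by the function

$$\rho(h)=\sup_{\omega\in\mathbb R,\ |\xi|=1}\Big(h^2\omega^2|U(\mathrm j\omega)\xi|^2-|M(\mathrm j\omega)\xi|^2\Big)_+, \tag{6}$$

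where $\xi$ is complex. By (4), $\rho(h)$ is the amount by which the squared gain of the continuous loop exceeds $\Gamma^2$ when $h\dot u$ is appended to $z$.

**Lemma 3.1.** *Either $\rho$ vanishes for all small $h>0$, or $\rho(h)/h^\alpha$ has a finite positive limit as $h\downarrow0$ for some rational $\alpha\ge2$.*

*Proof.* By the Tarski–Seidenberg theorem, $\rho$ is semialgebraic. A semialgebraic function of one variable either vanishes near $0^+$ or is asymptotic there to a nonzero multiple of a rational power [13]. Since $sU(s)$ is bounded on the imaginary axis, $\rho(h)=O(h^2)$. ∎

In the first case we set $\alpha=\infty$.

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(a) If $\alpha=\infty$, then $u=Kx(t_i)$ with any sufficiently small constant period keeps the gain $\Gamma$ with zero bias, for every $Q$.*

*(b) If $\alpha<\infty$, there are $c_1,c_2>0$, depending only on the data in Assumption 2.1, such that for all $Q,\eta>0$ and all sufficiently large $T$,*

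$$c_1T\Big(\frac{Q^2T}{\eta}\Big)^{1/\alpha}\le N_{\rm ev}(T)\le N_{\rm tt}(T)\le c_2T\Big(\frac{Q^2T}{\eta}\Big)^{1/\alpha}. \tag{7}$$

*The lower bound also holds without causality.*

In particular, $\alpha$ does not depend on the choice of $P$. Section 5 shows that every rational $\alpha\ge2$ occurs with scalar $u$ and $w$.

**Remark 3.1.** Call $\omega$ *critical* if $M(\mathrm j\omega)$ has a nontrivial kernel. If no frequency is critical, the least singular value of $M(\mathrm j\omega)$ is bounded away from zero, and $\alpha=\infty$. If some frequency is critical, no control law achieves a gain below $\Gamma$ with finite bias, as shown after Lemma 7.1. Thus case (b) occurs only at the optimal level.

We now turn to the constants. Let $\mathscr K$ be the set of finite sums $v(t)=\sum_k\operatorname{Re}(\xi_ke^{\mathrm j\omega_kt})$ with $M(\mathrm j\omega_k)\xi_k=0$ and $\sup|v|\le1$. These are the persistent worst-case disturbances of amplitude at most one. Define

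$$u_v(t)=\sum_k\operatorname{Re}\big(U(\mathrm j\omega_k)\xi_ke^{\mathrm j\omega_kt}\big),\qquad \Lambda_p=\sup_{v\in\mathscr K}\big\langle|\dot u_v|^p\big\rangle^{1/p}. \tag{8}$$

The number $\Lambda_p$ is finite because $\dot u_v$ is the steady-state response of the stable proper system $sU(s)$ to $v$.

**Theorem 3.2.** *Under Assumption 2.1, for all $Q,\eta>0$,*

$$\lim_{T\to\infty}\frac{N_{\rm ev}(T)}{T^{3/2}}=\frac{Q\Lambda_{2/3}}{\sqrt{12\eta}},\qquad \lim_{T\to\infty}\frac{N_{\rm tt}(T)}{T^{3/2}}=\frac{Q\Lambda_2}{\sqrt{12\eta}}. \tag{9}$$

*The limits are unchanged if noncausal controllers are allowed.*

The limits are positive exactly when $M(\mathrm j\omega)\xi=0$ and $U(\mathrm j\omega)\xi\ne0$ for some $\xi$ and some $\omega\neq0$. By Theorem 3.1, this is the case $\alpha=2$.

*Triggering Condition:* Take $Q=1$ and $\varepsilon\in(0,1)$. Let $g(x)=KA_cx$, which is the derivative of $Kx$ when $u=Kx$ and $w=Lx$. With $g_i=g(x(t_i))$ and $t_{i+1}=t_i+\tau_i$, hold the value

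$$u=Kx(t_i)+\tfrac12\tau_ig_i\qquad\text{on }[t_i,t_{i+1}). \tag{10}$$

Set

$$\lambda=\Lambda_{2/3}^{2/3}+4\varepsilon,\qquad h=\frac1{1+\varepsilon}\sqrt{\frac{12\eta}{\lambda T}},\qquad n_*=\lceil\lambda T/h\rceil,$$

and choose

$$\tau_i=\begin{cases}h/(|g_i|^{2/3}+\varepsilon),& t_i<T,\ i<n_*,\\ T^{-1/4},& t_i<T,\ i\ge n_*,\\ 1/t_i,& t_i\ge T.\end{cases} \tag{11}$$

This rule approaches the first limit in (9) as $\varepsilon\downarrow0$, and it uses only sampled states. Its first line is a regularized form of the density in [10]. Its second line deals with the unknown disturbance. We will show that a disturbance can exhaust the allowance $n_*$ early only by making $\int|y|^2$ grow in proportion to $T$. By (4), this leaves enough margin to finish with slower sampling.

**Corollary 3.1.** *If $u$ is scalar, $\alpha=2$, and exactly one positive frequency is critical, then*

$$\lim_{T\to\infty}\frac{N_{\rm ev}(T)}{N_{\rm tt}(T)}=\sqrt2\,\Big(\frac2\pi\int_0^{\pi/2}\cos^{2/3}\theta\,d\theta\Big)^{3/2}=0.8517\ldots$$

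*Proof.* Every $\dot u_v$ is a scalar sinusoid, so its means of orders $2/3$ and $2$ have this ratio. ∎

## 4 Average Sampling Frequency on an Infinite Horizon

### 4.1 Time-Dependent Schedule Scenario

A controller that must serve all horizons cannot quite attain the order in (7). The next theorem solves Problem 2.

**Theorem 4.1.** *Let Assumption 2.1 hold with $\alpha<\infty$, and let $\psi$ be positive and nondecreasing on $[1,\infty)$. Some hold controller keeps the gain $\Gamma$ with finite bias and satisfies $\sup_{w\in\mathscr W_Q}N_w(T)/T=O(\psi(T))$ if and only if*

$$\int_1^\infty\psi(t)^{-\alpha}\,dt<\infty. \tag{12}$$

*When (12) holds, a time-triggered implementation of $u=Kx(t_i)$ does so with any prescribed positive bias.*

**Corollary 4.1.** *Under Assumption 2.1, suppose that some hold controller keeps the gain $\Gamma$ with finite bias and has a positive minimum inter-event time, uniformly on $\mathscr W_Q$. Then fast periodic sampling keeps that gain with zero bias.*

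*Proof.* A constant $\psi$ violates (12), so $\alpha=\infty$. Apply Theorem 3.1(a). ∎

### 4.2 Event-Counter Scenario

We now combine the counter-dependent threshold of [1] with an integral condition in the spirit of [12]. In this subsection the plant is

$$\dot x=f_0(x)+f_1(x)u+f_2(x)w,\qquad z=(q(x),u),\qquad x(0)=x_0,$$

with locally Lipschitz data. Suppose that a function $W\ge0$ with locally Lipschitz gradient satisfies

$$\nabla W\cdot f_0+|q|^2-\tfrac14|f_1^T\nabla W|^2+\tfrac1{4\Gamma^2}|f_2^T\nabla W|^2\le0. \tag{13}$$

Let $k=-\frac12f_1^T\nabla W$, $u=k(x(t_i))$ and $e=u-k(x)$. Given budgets $\eta_i>0$, put

$$t_{i+1}=\inf\Big\{t>t_i:\ \int_{t_i}^t|e|^2\ge\eta_i\ \text{ or }\ |e(t)|\ge1\Big\}. \tag{14}$$

**Theorem 4.2.** *Assume (13), and assume that the loop with $u=k(x)+e$ is input-to-state stable with respect to $(e,w)$. If $\sum\eta_i=\eta<\infty$ and $\sum\eta_i^{1/3}=\infty$, then for every $x_0$ and $w\in\mathscr W_Q$ the events (14) do not accumulate, and*

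$$\|z\|_t^2\le\Gamma^2\|w\|_t^2+W(x_0)+\eta\qquad\text{for all }t\ge0.$$

*If $\eta_i$ is proportional to $1/((i+2)\ln^{2\beta}(i+2))$ with $\beta>1/2$, then $\sup_wN_w(T)=O(T^{3/2}\ln^\beta T)$ for each $x_0$.*

*Proof.* Since $|e|\le1$, the state stays in a ball determined by $x_0$ and $Q$. Hence $|\dot e|\le b$ between events, for a constant $b>0$ independent of $w$. Therefore

$$t_{i+1}-t_i\ge\min\{1/b,(3\eta_i/b^2)^{1/3}\}\ge b'\eta_i^{1/3}$$

for some $b'>0$, and the events do not accumulate. Completing squares in (13) gives $\dot W+|z|^2-\Gamma^2|w|^2\le|e|^2$, and (14) gives $\|e\|^2\le\eta$. This proves the gain inequality. For the stated budgets, $t_N\ge b'N\eta_N^{1/3}$, which gives the count. ∎

Linear plants satisfying Assumption 2.1 belong to this class. For those with $\alpha=2$, Theorem 4.1 shows that no hold controller with finite bias achieves the count $O(T^{3/2}\ln^{1/2}T)$.

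## 5 Illustrative Examples

**Example 5.1.** Consider a mass–spring–damper with damping ratio $\zeta>0$:

$$\dot x_1=x_2,\qquad\dot x_2=-x_1-2\zeta x_2+u+w,\qquad z=(x_1,u).$$

Let $\gamma$ be the peak gain of $1/(s^2+2\zeta s+1)$, and let $\Gamma^2=\gamma^2/(1+\gamma^2)$. Substitution verifies (3) with $R=0$ and the following positive definite matrices.

For $\zeta\le1/\sqrt2$ we have $\gamma^{-2}=4\zeta^2(1-\zeta^2)$ and

$$P=2\zeta\gamma^2\begin{bmatrix}1&\zeta\\ \zeta&1\end{bmatrix},\qquad\det(sI-A_c)=s^2+1-2\zeta^2.$$

For $\zeta\ge1/\sqrt2$ we have $\gamma=1$ and, with $a=\sqrt{4\zeta^2-2}$,

$$P=\begin{bmatrix}2\zeta&1\\1&2\zeta-a\end{bmatrix},\qquad\det(sI-A_c)=s(s+a).$$

Omitting the zero block, $M(s)=\Gamma\det(sI-A_c)/\det(sI-A_K)$. Thus $\Gamma$ is optimal for every $\zeta$, and there are three regimes.

- If $\zeta>1/\sqrt2$, then $sU/M$ is bounded on the imaginary axis. Hence $\alpha=\infty$, and periodic sampling keeps the optimal gain with zero bias.
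- If $\zeta=1/\sqrt2$, the expression in (6) is $\big(h^2\omega^2(1+2\omega^2)-\omega^4/2\big)/(2+\omega^2)^2$. Hence $\rho(h)\sim h^4/8$, and the least number of events has order $T^{5/4}$.
- If $\zeta<1/\sqrt2$, the frequency $\omega_0=\sqrt{1-2\zeta^2}$ is critical. Since $K=-\Gamma^2L$, we have $u_v=-\Gamma^2v$ and $\Lambda_2=\Gamma^2\omega_0/\sqrt2$. The order is $T^{3/2}$.

For instance, $\zeta=1/2$ gives $\Gamma^2=4/7$ and $\Lambda_2=2/7$. The coefficients of $QT^{3/2}/\sqrt\eta$ in $N_{\rm tt}$ and $N_{\rm ev}$ are then approximately $0.0825$ and $0.0703$.

**Example 5.2.** This example realizes all the remaining exponents. Fix integers $1\le r<n$. Let $Z$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. Let $D$ be the last unit column, $K$ the $r$-th unit row, $C=I$ and $\Gamma=1$. Since $(Z,D)$ is controllable, the equation

$$Z^TP+PZ+I+K^TK-PDD^TP=0$$

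has a solution $P\succ0$. Define $B=-P^{-1}K^T$ and $A=Z-DD^TP-BK$. Then $K=-B^TP$, equation (3) holds with $R=0$, and $A_c=Z$. With the Hurwitz polynomial $b(s)=\det(sI-A_K)$, we obtain $M=s^n/b$ and $U=s^{r-1}/b$. Thus

$$\rho(h)=\sup_\omega\frac{(h^2\omega^{2r}-\omega^{2n})_+}{|b(\mathrm j\omega)|^2}.$$

The substitution $\omega=h^{1/(n-r)}\theta$ gives $\alpha=2n/(n-r)$. The least number of events therefore has order $T^{3/2-r/(2n)}$. Together with Example 5.1, this gives every rational exponent in $(1,3/2]$.

## 6 Conclusion

For linear plants satisfying Assumption 2.1, the cost of keeping the gain with a zero-order hold is set by the sensitivity of the continuous loop to a small penalty on $\dot u$. Either periodic sampling costs nothing, or the average sampling frequency must grow like a power of the horizon. In the second case event triggering cannot change the power, but for $\alpha=2$ it changes the constant by the factor $\Lambda_{2/3}/\Lambda_2$. We have not determined the leading constants for $2<\alpha<\infty$, nor the exponent of a given nonlinear plant.

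## 7 Appendix

Throughout, $Q=1$. The letter $c$ denotes positive constants that depend only on the data in Assumption 2.1 and may change between occurrences. Constants $c_\varepsilon$ may also depend on $\varepsilon$.

Write $x=x^0+x^e$, where $\dot x^0=A_Kx^0+Dw$ and $\dot x^e=A_Kx^e+Be$, both starting from zero. Split $u$, $y$ and $z$ in the same way. Thus $u^0=Uw$, $y^0=Mw$ and $z^e=(Cx^e,u-u^0)$. If $w,e\in\mathcal L_2$, the states tend to zero and (4) gives

$$\|z\|^2-\Gamma^2\|w\|^2=\|e\|^2-\|y^0+y^e\|^2,\qquad\|z^e\|^2=\|e\|^2-\|y^e\|^2. \tag{15}$$

**Lemma 7.1.** *Let $w=\sum_k\chi_k(t)\operatorname{Re}(\xi_ke^{\mathrm j\omega_kt})\in\mathscr W_1$ be a finite sum, where each $\chi_k$ is real, Lipschitz, compactly supported and zero at $t=0$. Define $u^\flat$ and $y^\flat$ by replacing $\xi_k$ in this sum with $U(\mathrm j\omega_k)\xi_k$ and $M(\mathrm j\omega_k)\xi_k$. There is a constant $c_0$, depending only on the data in Assumption 2.1, such that every control satisfying (2) for this $w$ obeys*

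$$\|u-u^\flat\|\le\sqrt\eta+c_0\|y^\flat\|+c_0\sum_k|\xi_k|\,\|\dot\chi_k\|.$$

*Proof.* Choose $F$ with $A+FC$ Hurwitz, and write $\dot x=(A+FC)x-FCx+Bu+Dw$. Since $z,w\in\mathcal L_2$, we get $x,e\in\mathcal L_2$. The same argument applied to $x^e$ gives $\|e\|\le c\|z^e\|$. By (15), $\|y^e\|\le\|e\|$, and expanding the first identity in (15) gives

$$\|z\|^2-\Gamma^2\|w\|^2\ge\|z^e\|^2-2c\|y^0\|\,\|z^e\|-\|y^0\|^2. \tag{16}$$

The left side is at most $\eta$. Hence $\|u-u^0\|\le\|z^e\|\le\sqrt\eta+c\|y^0\|$.

Define $x^\flat$ by replacing $\xi_k$ with $X(\mathrm j\omega_k)\xi_k$. Then $x^\flat(0)=0$ and

$$\dot x^\flat=A_Kx^\flat+Dw+\sum_k\dot\chi_k\operatorname{Re}\big(X(\mathrm j\omega_k)\xi_ke^{\mathrm j\omega_kt}\big).$$

So $\|x^0-x^\flat\|\le c\sum_k|\xi_k|\|\dot\chi_k\|$. Both $u^0-u^\flat$ and $y^0-y^\flat$ are constant matrices times $x^0-x^\flat$, and the claim follows. ∎

This proof also justifies Remark 3.1. By (16), every control with $z\in\mathcal L_2$ satisfies $\|z\|^2\ge\Gamma^2\|w\|^2-c\|y^0\|^2$. For a nonzero $v\in\mathscr K$ multiplied by increasingly dilated trapezoids, $\|y^0\|\to0$ while $\|w\|\to\infty$.

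**Lemma 7.2.** *Let $f$ be $\mathbf C^2$ with $|\ddot f|\le S$ on an interval $J$ of length $\ell$, and let $u$ have at most $n$ constant pieces on $J$. For $\delta>0$, cut each piece into the fewest equal intervals $I$ of length $\tau_I\le\delta$. With $\varphi=(|\dot f|-S\delta)_+$,*

$$12\|u-f\|_J^2\ \ge\ \sum_I\tau_I^3\sup_I\varphi^2\ \ge\ \frac{\big(\int_J\varphi^{2/3}\big)^3}{(n+\ell/\delta)^2}. \tag{17}$$

*Proof.* Let $m$ be the midpoint of $I$. The odd part of $s\mapsto(f-u)(m+s)$ differs from $s\dot f(m)$ by at most $Ss^2/2\le S\delta|s|/4$. Also $|\dot f(m)|\ge|\dot f(t)|-S\delta/2$ for $t\in I$. So the odd part has modulus at least $|s|\sup_I\varphi$. Odd and even parts are orthogonal, which gives the first inequality. There are at most $n+\ell/\delta$ intervals, and $\tau_I\sup_I\varphi^{2/3}\ge\int_I\varphi^{2/3}$. Hölder's inequality gives the second. ∎

**Lemma 7.3.** *There are $\kappa\in(0,1]$ and $c$ with the following property. Let $J_k\subset[0,\infty)$ be finitely many disjoint intervals of lengths $\ell_k$, and let $n_k\ge\ell_k$. If a hold controller satisfies (2) and has at most $n_k$ pieces on $J_k$ for every $w$, then*

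$$\sum_k\ell_k\,\rho(\kappa\ell_k/n_k)\le c\eta+c\Big(\sum_k\ell_k^{-1/2}\Big)^2.$$

*Proof.* The first block of $M(\mathrm j\omega)$ tends to $\Gamma I$ as $|\omega|\to\infty$, and $\omega U(\mathrm j\omega)$ is bounded. So there are $\bar h\in(0,1]$ and $\Omega>0$ such that the expression inside (6) is negative for $h\le\bar h$ and $|\omega|>\Omega$. Let $\kappa\le\bar h$ and $h_k=\kappa\ell_k/n_k$.

Discard the intervals with $\rho(h_k)=0$. For the others, choose $\omega_k\in(0,\Omega]$ and a unit vector $\xi_k$ such that $b_k=\omega_k|U(\mathrm j\omega_k)\xi_k|$ satisfies

$$h_k^2b_k^2\ge|M(\mathrm j\omega_k)\xi_k|^2+\tfrac12\rho(h_k). \tag{18}$$

If $\omega_k\ell_k<2\pi$, then $\ell_k\rho(h_k)\le c\ell_k\omega_k^2\le c/\ell_k$. These intervals contribute at most $c(\sum\ell_k^{-1/2})^2$, and we discard them too.

On each remaining interval, let $\chi_k$ be the trapezoid supported in its closure and equal to one on its middle half $J_k'$. Then $\|\dot\chi_k\|^2=8/\ell_k$. Apply the disturbance of Lemma 7.1, and put $E=\sum\ell_kh_k^2b_k^2$. By (18), $\|y^\flat\|^2\le E$.

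On $J_k'$, the function $|\dot u^\flat|^2$ equals $b_k^2/2$ plus a sinusoid of period $\pi/\omega_k\le\ell_k/2$. Thus $|\dot u^\flat|\ge b_k/\sqrt2$ on a subset of measure at least $\ell_k/8$. Use (17) with $S=\Omega b_k$ and $\delta=1/(4\Omega)$. On that subset $\varphi\ge b_k/4$, and the denominator is at most $(1+2\Omega)^2n_k^2$. Hence

$$\|u-u^\flat\|_{J_k'}^2\ge c'b_k^2\ell_k^3/n_k^2=c'\kappa^{-2}\ell_kh_k^2b_k^2,$$

where $c'>0$ depends only on $\Omega$. Lemma 7.1 now gives

$$c'\kappa^{-2}E\le3\eta+3c_0^2E+24c_0^2\Big(\sum\ell_k^{-1/2}\Big)^2.$$

Choose $\kappa$ so that $c'\kappa^{-2}\ge3c_0^2+2$. The result follows because, by (18), the remaining intervals satisfy $\sum\ell_k\rho(h_k)\le2E$. ∎

**Lemma 7.4.** *There are $\kappa'\ge1$ and $c$ with the following property. For $T\ge1$, let $J_0=[0,T)$ and $J_k=[2^{k-1}T,2^kT)$ for $k\ge1$, with lengths $\ell_k$. Divide each $J_k$ into finitely many holding intervals of length at most $h_k\le1/\kappa'$. Then $u=Kx(t_i)$ keeps the gain $\Gamma$ with bias at most*

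$$c\sum_{k\ge0}\ell_k\,\rho(\kappa'h_k)+c/T.$$

*Proof.* By causality, we may set $w=0$ after the time $t$ in (2). So it suffices to bound $\|z\|^2-\Gamma^2\|w\|^2$. Let $h(t)=h_k$ on $J_k$. Since $e(t)=-\int_{t_i}^tK\dot x$, the Cauchy–Schwarz inequality gives

$$\|e\|_t\le\|hK\dot x\|_t\le\|h\dot u^0\|_t+(c/\kappa')\|e\|_t.$$

For large $\kappa'$ it follows that $\|e\|\le2\|h\dot u^0\|<\infty$. Moreover, $\|y^0+y^e\|^2\ge\frac12\|y^0\|^2-\|e\|^2$. By (15),

$$\|z\|^2-\Gamma^2\|w\|^2\le8\|h\dot u^0\|^2-\tfrac12\|y^0\|^2. \tag{19}$$

Let $\chi_k$ equal one on $J_k$, fall linearly to zero across each neighboring interval, and vanish elsewhere. Then $\sum\chi_k^2\le3$, $\|\chi_k\|^2\le4\ell_k$ and $\|\dot\chi_k\|^2\le3/\ell_k$. We have $|x^0|\le c$ and

$$\tfrac{d}{dt}(\chi_kx^0)=A_K\chi_kx^0+D\chi_kw+\dot\chi_kx^0.$$

Both $\dot u^0$ and $y^0$ are linear functions of $(x^0,w)$. Therefore $\chi_k\dot u^0$ and $\chi_ky^0$ differ from $(sU)(\chi_kw)$ and $M(\chi_kw)$ by at most $c\ell_k^{-1/2}$ in $\mathcal L_2$. With $H_k=\kappa'h_k\le1$, Plancherel's theorem and (6) give

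$$H_k^2\|(sU)(\chi_kw)\|^2\le\|M(\chi_kw)\|^2+\rho(H_k)\|\chi_kw\|^2.$$

Consequently,

$$H_k^2\|\chi_k\dot u^0\|^2\le4\|\chi_ky^0\|^2+8\ell_k\rho(H_k)+c/\ell_k.$$

Summing over $k$ gives $\kappa'^2\|h\dot u^0\|^2\le12\|y^0\|^2+8\sum\ell_k\rho(H_k)+c/T$. Insert this in (19) and take $\kappa'^2\ge192$. ∎

*Proof of Theorem 3.1.* (a) The derivation of (19) applies to any constant period $h\le1/\kappa'$ and any $w\in\mathcal L_2$. By Plancherel's theorem its right side is at most $\frac12\rho(4h)\|w\|^2$, which is zero for small $h$.

(b) Since $\rho$ is nondecreasing, Lemma 3.1 shows that $\rho(h)/h^\alpha$ lies between two positive constants on $(0,1]$.

For the upper bound, apply Lemma 7.4 with $h_0$ a small constant multiple of $(\eta/T)^{1/\alpha}$, so that the term $k=0$ is at most $\eta/3$. Choose the other $h_k$ so that their total contribution is at most $\eta/3$. For large $T$ we also have $c/T\le\eta/3$. Hence $N_{\rm tt}(T)\le\lceil T/h_0\rceil$.

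For the lower bound, take any hold controller satisfying (2) with $N=\sup_wN_w(T)<\infty$. Apply Lemma 7.3 to $[0,T)$ with $n=\max\{N,T\}$. For $T\ge1/\eta$ it gives $T(T/n)^\alpha\le c\eta$, that is, $n\ge c_1T(T/\eta)^{1/\alpha}$. For large $T$ this exceeds $T$, so $n=N$. ∎

*Proof of Theorem 4.1.* Suppose such a controller exists. Apply Lemma 7.3 to $J_k=[2^{k-1},2^k)$, $1\le k\le m$, with $n_k=a2^k\psi(2^k)$ and $a$ a sufficiently large constant. The right side is bounded independently of $m$. Hence $\sum2^k\psi(2^k)^{-\alpha}<\infty$, which is equivalent to (12).

Conversely, assume (12) and let $\eta>0$. In Lemma 7.4, fix $T$ with $c/T\le\eta/2$ and use $\lceil\ell_k/h_k\rceil$ equal intervals in $J_k$, where $h_k=\varepsilon/\psi(\ell_k)$. By (12), $\sum\ell_k\psi(\ell_k)^{-\alpha}<\infty$. For small $\varepsilon$ the bias is therefore at most $\eta$. If $t\in J_k$ and $k\ge1$, then $\ell_m\le t$ for $m\le k$, and $\sum_{m\le k}\ell_m\le2t$. So the number of instants before $t$ is $O(t\psi(t))$. ∎

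The upper bounds in Theorem 3.2 need one more lemma. Its proof is the Krylov–Bogolyubov averaging argument.

**Lemma 7.5.** *Fix $r,\varepsilon>0$ and $p\in\{2/3,2\}$. There is $c_{r,\varepsilon}$ such that every solution of (1) with $|w|\le1$ and $|x|\le r$ on $[0,t]$ satisfies*

$$\int_0^t|g(x)|^p\le(\Lambda_p^p+\varepsilon)t+c_{r,\varepsilon}\big(1+\|y\|_t^2+\|e\|_t^2\big).$$

*Proof.* Suppose the inequality fails with constant $n$ for a solution on $[0,T_n]$, for every $n$. Since $g$ is bounded on the ball, $T_n\to\infty$ and $(\|y\|_{T_n}^2+\|e\|_{T_n}^2)/T_n\to0$. Along a subsequence, the normalized occupation measures of the states converge weakly to a probability measure $\nu$ on the ball, and $\int|g|^pd\nu\ge\Lambda_p^p+\varepsilon$.

We have $\dot x=A_cx+D(w-Lx)+Be$. Averaging $\frac d{dt}\Phi(x)$ therefore gives $\int\nabla\Phi\cdot A_cx\,d\nu=0$ for every $\mathbf C^1$ function $\Phi$. Applying this to $\Phi\circ e^{A_cs}$ shows that $\nu$ is invariant under $e^{A_cs}$ for all $s\in\mathbb R$. Since $|Rx|\le|y|$ and $(|Lx|-1)_+\le|y|/\Gamma$, its support lies in $\{Rx=0,\ |Lx|\le1\}$.

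An orbit $x(s)$ in the support is bounded on $\mathbb R$. So it has the form $\sum_k\operatorname{Re}(a_ke^{\mathrm j\omega_ks})$ with distinct $\omega_k\ge0$, $A_ca_k=\mathrm j\omega_ka_k$ and $Ra_k=0$. For $\xi_k=La_k$ we get $a_k=X(\mathrm j\omega_k)\xi_k$ and $M(\mathrm j\omega_k)\xi_k=0$. Thus $v=Lx(\cdot)\in\mathscr K$ and $\dot u_v=g(x(\cdot))$. The time mean of $|g|^p$ along each such orbit is at most $\Lambda_p^p$. Invariance and dominated convergence give $\int|g|^pd\nu\le\Lambda_p^p$, a contradiction. ∎

*Proof of Theorem 3.2.*

**Lower bounds.** Fix $v\in\mathscr K$, $\varepsilon\in(0,1/2)$ and $\delta>0$. Let $\chi$ be the trapezoid supported on $[0,T]$ and equal to one on $J=[\varepsilon T,(1-\varepsilon)T]$. For $w=\chi v$ we have $y^\flat=0$, so Lemma 7.1 gives

$$\|u-u_v\|_J^2\le\eta+o(1)\qquad(T\to\infty). \tag{20}$$

The error term is uniform over controllers and over time shifts of $v$. Let $N=\sup_wN_w(T)$, and define $\varphi$ as in Lemma 7.2 with $f=u_v$ and $S=\sup|\ddot u_v|$. Then

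$$(12\eta+o(1))(N+T/\delta)^2\ge\big((1-2\varepsilon)\langle\varphi^{2/3}\rangle T+o(T)\big)^3.$$

Let $T\to\infty$, then $\varepsilon,\delta\to0$, and take the supremum over $v$. This is the lower bound for $N_{\rm ev}$.

For a time-triggered controller, the intervals $I$ in Lemma 7.2 are the same for all shifts $v(\cdot+s)$. If $m_I$ are their midpoints, (17) and (20) give $12\eta+o(1)\ge\sum\tau_I^3\varphi(m_I+s)^2$. Taking the mean over $s$ and using Hölder's inequality,

$$12\eta+o(1)\ge\langle\varphi^2\rangle\frac{(1-2\varepsilon)^3T^3}{(N+T/\delta)^2}.$$

The same limits give the lower bound for $N_{\rm tt}$. Causality was not used.

**Estimates for the hold law.** Fix $\varepsilon\in(0,1)$. We analyze two controllers that use (10). The first is (11). The second is time-triggered, with

$$\tau_i=\hat h:=\frac1{1+\varepsilon}\sqrt{\frac{12\eta}{(\Lambda_2^2+2\varepsilon)T}}\quad\text{if }t_i<T,\qquad\tau_i=1/t_i\quad\text{otherwise}.$$

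Neither has a finite accumulation point of events. In both, $\sup\tau_i\to0$ as $T\to\infty$. Below, $T$ is large and all error terms are uniform in $w$.

On $[t_i,t_{i+1})$ we have $e(t)=\frac12\tau_ig_i-\int_{t_i}^tK\dot x$. Let $e^*=\sup_{[0,t]}|e|$. Stability of $A_K$ gives $|x|,|\dot x|\le c(1+e^*)$ on $[0,t]$, so $e^*\le c(1+e^*)\sup\tau_i$. Hence

$$|x|,|\dot x|\le c,\qquad|e|\le c\tau_i\ \text{ on }[t_i,t_{i+1}). \tag{21}$$

Next,

$$K\dot x-g_i=KA_c(x-x(t_i))+KD(w-Lx)+KBe,$$

which has modulus at most $c\tau_i+c|y|$. Thus $e(t_i+s)$ differs from $(\frac12\tau_i-s)g_i$ by at most $c\tau_i^2+c\tau_i^{1/2}\|y\|_{[t_i,t_i+s]}$. For $t\in[t_i,t_{i+1}]$ it follows that

$$\|e\|_{[t_i,t]}^2\le\frac{1+\varepsilon}{12}|g_i|^2\tau_i^3+c_\varepsilon\tau_i^5+c_\varepsilon\tau_i^2\|y\|_{[t_i,t]}^2.$$

Let $\sigma\le T+1$ be the instant at which the controller stops using its first formula for $\tau_i$. Before $\sigma$ we have $\tau_i=O(T^{-1/2})$. Summing, for $t\le\sigma$,

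$$\|e\|_t^2-\|y\|_t^2\le\frac{1+\varepsilon}{12}\sum_{t_i<t}|g_i|^2\tau_i^3+o(1)-\frac12\|y\|_t^2. \tag{22}$$

By (21), $\|e\|_\sigma^2=O(1)$, and $\sum_{t_i<t}\tau_i|g_i|^p$ differs from $\int_0^t|g(x)|^p$ by $o(T)$. Lemma 7.5 therefore gives, for $t\le\sigma$ and $p\in\{2/3,2\}$,

$$\sum_{t_i<t}\tau_i|g_i|^p\le(\Lambda_p^p+2\varepsilon)T+c_\varepsilon\|y\|_t^2. \tag{23}$$

The intervals with $t_i\ge T$ add at most $c\sum\tau_i/t_i^2=O(1/T)$ to $\|e\|^2$. By (4) and $V\ge0$, inequality (2) will follow once we show

$$\|e\|_t^2-\|y\|_t^2\le\frac{\eta}{1+\varepsilon}+o(1) \tag{24}$$

up to the first instant $t_i\ge T$.

**Time-triggered upper bound.** Insert (23) with $p=2$ in (22). The term $c_\varepsilon\hat h^2\|y\|_t^2$ is absorbed by $-\frac12\|y\|_t^2$, and the choice of $\hat h$ gives (24). Thus $N_{\rm tt}(T)\le\lceil T/\hat h\rceil$. Let $T\to\infty$ and then $\varepsilon\to0$.

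**Event-triggered upper bound.** Before $\sigma$, rule (11) gives $|g_i|^2\tau_i^3\le h^3$ on each of at most $n_*$ intervals. Since $n_*h^3=\lambda Th^2+o(1)$, inequality (22) becomes

$$\|e\|_t^2-\|y\|_t^2\le\frac\eta{1+\varepsilon}+o(1)-\frac12\|y\|_t^2,\qquad t\le\sigma. \tag{25}$$

If $\sigma\ge T$, this proves (24). If $\sigma<T$, all $n_*$ intervals have been used, and (23) with $p=2/3$ gives

$$\lambda T\le n_*h=\sum_{i<n_*}\tau_i\big(|g_i|^{2/3}+\varepsilon\big)\le(\lambda-\varepsilon)T+c_\varepsilon\|y\|_\sigma^2.$$

Hence $\|y\|_\sigma^2\ge\varepsilon T/c_\varepsilon$. By (21), the intervals of length $T^{-1/4}$ add only $O(T^{1/2})$ to $\|e\|^2$. The last term of (25) at $t=\sigma$ absorbs this, so (24) holds again.

For every $w$, the number of instants in $[0,T)$ is at most

$$n_*+T^{5/4}+1=\Big(\frac{(1+\varepsilon)\lambda^{3/2}}{\sqrt{12\eta}}+o(1)\Big)T^{3/2}.$$

Since $\lambda^{3/2}\to\Lambda_{2/3}$ as $\varepsilon\to0$, the proof is complete. ∎

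## References

[1] M. Ghodrat and H. J. Marquez, "On the local input-output stability of event-triggered control systems," arXiv:1906.09567, 2019.

[2] M. Ghodrat and H. J. Marquez, "Event-triggered design with guaranteed minimum inter-event times and $\mathcal L_p$ performance," arXiv:1908.00260, 2019.

[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] X. Wang and M. D. Lemmon, "Self-triggered feedback control systems with finite-gain $\mathcal L_2$ stability," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[5] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[6] V. S. Dolk, D. P. Borgers, and W. P. M. H. Heemels, "Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness," *IEEE Trans. Autom. Control*, vol. 62, 2017.

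[7] Y. Oishi, "A framework for generalized sampled-data control systems with an analysis of their best achievable performance," Tech. Rep. METR 97-11, University of Tokyo, 1997.

[8] L. Mirkin, "Intermittent redesign of analog controllers via the Youla parameter," arXiv:1510.00184, 2015.

[9] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[10] E. Bini and G. M. Buttazzo, "The optimal sampling pattern for linear control systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[11] L. J. Colombo, A. Ibeas, and P. Balaguer, "Asymptotically optimal sampling grids for bilinear control systems with application to open quantum systems," arXiv:2612.16753, 2026.

[12] S. H. Mousavi, M. Ghodrat, and H. J. Marquez, "Integral-based event-triggered control scheme for a general class of non-linear systems," *IET Control Theory Appl.*, vol. 9, 2015.

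[13] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.
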